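# On the convergence of the Sherali–Zhu algorithm for two-stage stochastic mixed-integer programs: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Sherali and Zhu for their decomposition-based branch-and-bound (**DBAB**) algorithm. The setting is theirs: a feasible two-stage linear stochastic program with finitely many scenarios, bounded 0-1 mixed-integer variables in both stages, and recourse that is feasible throughout the first-stage box. When node problems are solved exactly and the tolerance is zero, the algorithm either stops at an optimum, or runs forever and every accumulation point of the node solutions along an infinite branch is optimal. The proof has two ingredients. One linear inequality controls the convexified recourse function on all boxes at once. Its error term vanishes at accumulation points because the sum of the side lengths of the boxes converges along a branch. No limiting box, limiting relaxation, or facial property of convex hulls is needed. The same argument covers the three branching rules and both bounding schemes of the original paper.

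**Key words.** Two-stage stochastic mixed-integer programs – Branch-and-bound – Convergence – Convexification – Bound-factor products

## 1. Introduction

In a two-stage stochastic program, a decision $x$ is taken first, one of the scenarios $s=1,\dots,S$ is then observed, and a recourse decision $y$ is chosen in response. With continuous and binary variables in each stage, the problem reads

$$\textbf{SMIP:}\quad \text{Minimize}\quad F(x)\equiv c^Tx+\sum_{s=1}^S p_sf_s(x)\quad\text{subject to}\quad x\in X\cap\Omega, \tag{1a}$$

where

$$X\equiv\{x\in R^n: Ax\ge b,\ x_i\ge 0\ \forall i\in I_1,\ x_i\in\{0,1\}\ \forall i\in I_2\}, \tag{1b}$$

$$\Omega\equiv\{x\in R^n: l\le x\le u\},\quad\text{with } [l_i,u_i]=[0,1]\ \forall i\in I_2, \tag{1c}$$

$$f_s(x)\equiv\min\{g^Ty: T_sx+W_sy\ge r_s,\ y\in Y\}, \tag{1d}$$

$$Y\equiv\{y\in R^m: y_j\ge 0\ \forall j\in J_1,\ y_j\in\{0,1\}\ \forall j\in J_2\}. \tag{1e}$$

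Here $I_1,I_2$ partition $\{1,\dots,n\}$, and $J_1,J_2$ partition $\{1,\dots,m\}$. The recourse functions $f_s$ are in general neither convex nor continuous.

For purely binary $x$, finite decomposition methods were given by Laporte and Louveaux [8] and by Sherali and Fraticelli [13], among others. For mixed-integer $x$, Carøe and Schultz [2] combined branch-and-bound (B&B) with Lagrangian bounds. Sherali and Zhu [15] introduced Algorithm DBAB, which partitions $\Omega$ into boxes and convexifies each scenario over each box. Their main theorem [15, Proposition 3] states that this algorithm converges to a global optimum. Li and Grossmann [9, 10] later developed related algorithms for nonlinear models. Branching at the solution of a convex-envelope relaxation goes back to Falk and Soland [5]. The tendency of such solutions to approach a corner of the box is familiar from the theory of rectangular subdivisions (see Tuy [16]), and Dür [4] studies the convergence of B&B with dual bounds in general.

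Two features make the theorem of [15] delicate. The boxes along a branch need not shrink to a point, and the relaxation gap need not be small near a vertex of a box. The proof in [15], the shortest that we know of, handles this by passing to a limiting box. It argues that the limiting solution is feasible for the relaxation over that box, that it is optimal for that relaxation, and that it is a vertex of the box. It then applies a separate result on faces of convex hulls.

We replace these steps by one valid inequality. A recourse function lies above a concave paraboloid that nearly touches it at any prescribed point. Subtracting a multiple of the bound-factor products of a box cancels the quadratic terms. What remains is linear, and therefore survives convexification.

Both devices are classical. The paraboloid appears in the usual proof of Korovkin's theorem [7] and in augmented Lagrangian duality (Rockafellar [12]). Related nonconvex minorants serve as cuts for stochastic integer programs in Ahmed et al. [1], Deng and Xie [3], and Zhang and Jiang [17]. Bound-factor products underlie the Reformulation-Linearization Technique (Sherali and Tuncbilek [14]) and the underestimators of Maranas and Floudas [11], and Hager and Phan [6] use affine minorants of $-\|x\|^2$ within B&B. Our contribution is the proof obtained by combining the two devices. The theorem and the algorithm are due to Sherali and Zhu.

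We work under the assumptions of [15]:

**A1.** The box $\Omega$ is bounded, and the constraints in (1d) imply $y_j\le 1$ for all $j\in J_1$.

**A2.** There are finitely many scenarios, with probabilities $p_s\ge0$ that sum to one.

**A3.** Problem (1d) is feasible for every $x\in\Omega$ and every $s$.

As is implicit in [15], we take $X\cap\Omega\neq\emptyset$. We write $\nu$ for the infimum in (1a) and $\|\cdot\|$ for the Euclidean norm.

Section 2 derives the inequality, states the algorithm, and proves convergence, without using any result from the works cited above. Section 3 gives an instance on which the algorithm does not terminate, and Section 4 compares the two proofs.

## 2. Algorithm DBAB and its convergence

For a box $B=[l^B,u^B]\subseteq\Omega$, a scenario $s$, and a point $x\in B$, define

$$\Gamma_s(B)\equiv\{(x',y): x'\in B,\ y\in Y,\ T_sx'+W_sy\ge r_s\}, \tag{2a}$$

$$LB_s(x;B)\equiv\min\{g^Ty:(x,y)\in \operatorname{conv}\Gamma_s(B)\}, \tag{2b}$$

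$$q_B(x)\equiv\sum_{i=1}^n (x_i-l_i^B)(u_i^B-x_i)\ \ge 0. \tag{2c}$$

By A1, the set $\Gamma_s(B)$ is a finite union of polytopes. Hence it is compact, its convex hull is a polytope, and by A3 the minima in (1d) and (2b) are attained.

**Proposition 1.** *For every $z\in\Omega$ and $\delta>0$, there is an $M\ge0$ such that, for all scenarios $s$, all boxes $B\subseteq\Omega$, and all $x\in B$,*

$$LB_s(x;B)\ \ge\ f_s(z)-\delta-M\left[\|x-z\|^2+q_B(x)\right]. \tag{3}$$

*Proof.* The points $(x,y)\in\Gamma_s(\Omega)$ with $g^Ty\le f_s(z)-\delta$ form a compact set, possibly empty, on which $x\ne z$ by (1d). The continuous function $(f_s(z)-\delta-g^Ty)/\|x-z\|^2$ is therefore bounded on this set. Let $M\ge 0$ be an upper bound that serves for all $s$. Then

$$g^Ty\ \ge\ f_s(z)-\delta-M\|x-z\|^2$$

holds on this set, and it holds trivially on the rest of $\Gamma_s(\Omega)$. Since $q_B\ge0$ on $B$, we obtain

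$$g^Ty\ \ge\ f_s(z)-\delta-M\left[\|x-z\|^2+q_B(x)\right],\quad\forall (x,y)\in\Gamma_s(B). \tag{4}$$

The terms $x_i^2$ cancel inside the bracket. Thus (4) is a linear inequality in $(x,y)$, and so it also holds on $\operatorname{conv}\Gamma_s(B)$. This gives (3). □

The *lower bounding master program* for a box $B$ is

$$\textbf{LBMP}(B):\quad\text{Minimize}\quad F_B(x)\equiv c^Tx+\sum_s p_sLB_s(x;B)\quad\text{subject to}\quad x\in X\cap B. \tag{5}$$

In [15], the same problem is written with each $LB_s$ expressed, by linear programming duality, as a maximum of Benders cuts. One may also use the relaxation $\overline{\text{LBMP}}(B)$, in which $X$ is replaced by its continuous relaxation $\bar X$. Everything below applies to either choice. As in the theorem of [15], these problems are solved exactly, and the method used to solve them plays no role.

Let $x^B$ be the optimal solution found and $\nu_B$ its value, with $\nu_B=\infty$ if the problem is infeasible. We call $x^B$ *certified* if $x^B\in X$ and at least one of the following holds:

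(a) $x^B$ is a vertex of $B$;

(b) for every $s$, the minimizer $y_s$ found in (2b) at $x=x^B$ belongs to $Y$.

**Proposition 2.** *We have $\nu_B\le F(x)$ for all $x\in X\cap B$. If $x^B$ is certified, then $\nu_B=F(x^B)$.*

*Proof.* Since $\Gamma_s(B)\subseteq\operatorname{conv}\Gamma_s(B)$, we have $LB_s(\cdot\,;B)\le f_s$ on $B$, which gives the first claim. For the second, we need the reverse inequality at $x^B$. In case (a), take $x=z=x^B$ in (3). The bracket is then zero, and $\delta>0$ is arbitrary. In case (b), $y_s$ is feasible in (1d) at $x^B$, because the linear constraints in (2a) also hold on the convex hull. □

**Branching Rule A.** Given $B$ and $x^B$, let

$$\theta_i\equiv\min\{x_i^B-l_i^B,\ u_i^B-x_i^B\},\qquad \theta(B)\equiv\max_i\theta_i, \tag{6}$$

and choose an index $p$ with $\theta_p=\theta(B)$. Form two children of $B$ by replacing its $p$th side with

$$[l_p^B,x_p^B]\ \text{ and }\ [x_p^B,u_p^B]\ \text{ if } p\in I_1;\qquad [0,0]\ \text{ and }\ [1,1]\ \text{ if } p\in I_2. \tag{7}$$

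**Algorithm DBAB** (*from* [15], *with optimality tolerance* $\epsilon=0$).

**Step 0: Initialization Step.** Start with no incumbent and with $\nu^*=\infty$. Let $\Omega$ be the only active box, regard it as new, and go to Step 2.

**Step 1: Partitioning Step.** Replace the selected box in the active list by its two children, which are now the new boxes.

**Step 2: Bounding Step.** Solve the master program for each new box $B$. If $\nu_B<\nu^*$ and $x^B$ is certified, make $x^B$ the incumbent and set $\nu^*=\nu_B$.

**Step 3: Fathoming Step.** Discard every active box $B$ with $\nu_B\ge\nu^*$. Stop if no active box remains.

**Step 4: Node Selection Step.** Select an active box having the least value $\nu_B$, and go to Step 1. □

For $i\in I_2$, the $i$th side of every generated box has its endpoints in $\{0,1\}$. So if $x^B$ is a vertex of $B$, then it is certified and $B$ is fathomed. Hence a selected box has $\theta(B)>0$, and the side being split has positive length. In particular, this side is $[0,1]$ when $p\in I_2$. The children of $B$ therefore lie in $B$ and cover $X\cap B$.

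**Proposition 3.** (**Convergence result**; [15, Proposition 3]). *Let SMIP be feasible and satisfy A1–A3. Then Algorithm DBAB either stops after finitely many iterations with an optimal incumbent, or else runs forever. In the latter case, along any infinite branch $B_1\supseteq B_2\supseteq\cdots$ of the B&B tree, every accumulation point of the solutions $x^k\equiv x^{B_k}$ solves SMIP.*

*Proof.* After any execution of Step 3, each $x\in X\cap\Omega$ lies in an active or a fathomed box $B$, and $\nu_B\le F(x)$ by Proposition 2. Fathomed boxes have $\nu_B\ge\nu^*$, since $\nu^*$ never increases, and active boxes have $\nu_B<\nu^*$. If the algorithm stops, then $\nu^*\le\nu$. An incumbent thus exists, and it is optimal because it is feasible and has value $\nu^*$ by Proposition 2. If the algorithm continues, the selected box has the least bound among all active and fathomed boxes, so this bound is at most $\nu$. Along an infinite branch, therefore,

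$$F_{B_k}(x^k)\le\nu,\quad\forall k. \tag{8}$$

Let $w_k$ be the sum of the side lengths of $B_k$. By (7), passing to either child shortens side $p$ by at least $\theta_p$, so that

$$\theta(B_k)\le w_k-w_{k+1}. \tag{9}$$

The sequence $\{w_k\}$ is nonincreasing and nonnegative, and hence $\theta(B_k)\to0$. Each term of (2c) at $x^k$ is at most $\theta_i$ times the length of side $i$, and so

$$0\le q_{B_k}(x^k)\le w_1\,\theta(B_k)\to0. \tag{10}$$

Now let $z$ be an accumulation point of $\{x^k\}$. Each $x^k$ lies in the closed set $\bar X\cap\Omega$, and $x^k_i$ is within $\theta(B_k)$ of $\{0,1\}$ for $i\in I_2$. Hence $z\in X\cap\Omega$. Given $\delta>0$, take $M$ from Proposition 1; it does not depend on $k$. By (8) and (3),

$$\nu\ \ge\ c^Tx^k+\sum_sp_sf_s(z)-\delta-M\left[\|x^k-z\|^2+q_{B_k}(x^k)\right],\quad\forall k. \tag{11}$$

Along a subsequence with $x^k\to z$, the bracket tends to zero by (10), which gives $\nu\ge F(z)-\delta$. Since $\delta>0$ is arbitrary, $z$ solves SMIP. □

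**Proposition 4.** (**Alternative branching rules**; [15, Proposition 4]). *Proposition 3 remains true when Rule A is replaced by either of the following.*

**Branching Rule B.** *Choose $p$ as in Rule A. Bisect side $p$ if $p\in I_1$, and split it as in* (7) *if $p\in I_2$.*

**Branching Rule C.** *Choose a longest side $p$, breaking ties by the largest $\theta_i$, and split it as in Rule B.*

*Proof.* Since $\theta_i\le(u_i^B-l_i^B)/2$ for all $i$, both rules select a side of length at least $2\theta(B)>0$. The children again lie in $B$ and cover $X\cap B$, and each of them loses at least half of that side. Hence (9) holds. No other property of Rule A was used. □

*Remark 1.* It matters that (3) is centered at the accumulation point $z$ rather than at the current solution $x^k$. Take $B=\Omega=[0,1]$ and $f_1(x)=\min\{y:y\ge x,\ y\in\{0,1\}\}$. Then $LB_1(x;B)=x$, whereas $f_1(x)=1$ for $x>0$. The gap thus tends to one as $x$ approaches the vertex $0$, and for $\delta<1$ no single $M$ works for all $z$. The proof needs only that one $M$ works for all boxes. □

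## 3. Illustrative example

The following instance shows that the infinite case of Proposition 3 does occur under Rule A. It has one scenario and $I_2=\emptyset$:

$$\text{Minimize}\quad -\tfrac12x_1+f_1(x)\quad\text{subject to}\quad x_1=x_2,\quad x\in\Omega=[0,1]^2, \tag{12a}$$

$$f_1(x)=\min\{y_1: y_1\ge x_1-y_2,\ y_1\ge x_2+y_2-1,\ 0\le y_1\le1,\ y_2\in\{0,1\}\}. \tag{12b}$$

Here $f_1(x)=\min\{x_1,x_2\}$ and $F(t,t)=t/2$. The origin is the unique optimum, and $\nu=0$.

Consider a box $B=[0,\alpha]\times[0,\beta]$ with $1\ge\alpha\ge\beta>0$; the case where the second side is longer is symmetric. We claim that

$$LB_1(x;B)=\beta\max\{0,\ x_1/\alpha+x_2/\beta-1\}. \tag{13}$$

Both affine pieces on the right are at most $f_1$ on $B$, which gives "$\ge$". Conversely, the right-hand side equals $f_1$ at the four corners, and it is affine on each of the two triangles cut out by the segment from $(\alpha,0)$ to $(0,\beta)$. Since $LB_1(\cdot\,;B)$ is convex and at most $f_1$, this gives "$\le$".

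By (13), the master program has the unique solution $x^B=(\tau,\tau)$, where

$$1/\tau=1/\alpha+1/\beta,\qquad \nu_B=-\tau/2<0. \tag{14}$$

As $\beta/2\le\tau\le\alpha/2$, we have $\theta_1=\tau\ge\beta-\tau=\theta_2$, with equality only if $\alpha=\beta$. Rule A therefore splits a longest side, say the first, at $\tau$.

On the child $[\tau,\alpha]\times[0,\beta]$, we have $x_1\ge x_2/2$. The inequality $y_1\ge x_2/2$ is thus valid there, and the bound of this child is nonnegative. The other child, $[0,\tau]\times[0,\beta]$, has the same form as $B$ and so has a negative bound. Because $\nu^*\ge\nu=0$, it is not fathomed. By induction, it is the only active box with a negative bound, and it is selected next.

Starting from $\alpha=\beta=1$, the algorithm therefore runs forever. By (14), the successive values of $\tau$ are the reciprocal Fibonacci numbers $\frac12,\frac13,\frac15,\frac18,\dots$, so the node solutions converge to the optimum without reaching it. If we append a continuous variable $x_3\in[0,1]$ that has cost one and appears in no other constraint, then every node solution has $x_3=0$. The third side is never split, and the boxes do not shrink to a point.

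## 4. Summary and conclusion

We have proved the convergence theorem for Algorithm DBAB under the assumptions of [15], for both master programs and all three branching rules. The argument consists of the linear inequality (4) and the length estimate (9).

The proof in [15] extracts subsequences for the first-stage solutions and box endpoints, for the recourse solutions, and for the branching index. It relies on the fact that convex hulls commute with decreasing intersections of compact sets. It also requires an argument by contradiction for optimality over the limiting box, and a facial argument for exactness at vertices. None of these steps occurs here. The only subsequence is the one that defines the accumulation point, and the only property of convex hulls used in Section 2, beyond the attainment of minima, is that they contain the original set and preserve its linear inequalities. Exactness at vertices is a special case of the inequality that yields convergence.

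## References

1. Ahmed, S., Cabral, F.G., Freitas Paulo da Costa, B.: Stochastic Lipschitz dynamic programming. Mathematical Programming **191**, 755–793 (2022)
2. Carøe, C.C., Schultz, R.: Dual decomposition in stochastic integer programming. Operations Research Letters **24**, 37–45 (1999)
3. Deng, H., Xie, W.: On the ReLU Lagrangian cuts for stochastic mixed integer programming. arXiv:2411.01229 (2024)
4. Dür, M.: Dual bounding procedures lead to convergent branch-and-bound algorithms. Mathematical Programming **91**, 117–125 (2001)
5. Falk, J.E., Soland, R.M.: An algorithm for separable nonconvex programming problems. Management Science **15**, 550–569 (1969)
6. Hager, W.W., Phan, D.T.: An ellipsoidal branch and bound algorithm for global optimization. arXiv:0912.1673 (2009)
7. Korovkin, P.P.: On convergence of linear positive operators in the space of continuous functions (in Russian). Doklady Akademii Nauk SSSR **90**, 961–964 (1953)
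8. Laporte, G., Louveaux, F.V.: The integer L-shaped method for stochastic integer programs with complete recourse. Operations Research Letters **13**, 133–142 (1993)
9. Li, C., Grossmann, I.E.: A finite ε-convergence algorithm for two-stage stochastic convex nonlinear programs with mixed-binary first and second-stage variables. Journal of Global Optimization **75**, 921–947 (2019)
10. Li, C., Grossmann, I.E.: A generalized Benders decomposition-based branch and cut algorithm for two-stage stochastic programs with nonconvex constraints and mixed-binary first and second stage variables. Journal of Global Optimization **75**, 247–272 (2019)
11. Maranas, C.D., Floudas, C.A.: Global minimum potential energy conformations of small molecules. Journal of Global Optimization **4**, 135–170 (1994)
12. Rockafellar, R.T.: Augmented Lagrange multiplier functions and duality in nonconvex programming. SIAM Journal on Control **12**, 268–285 (1974)
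13. Sherali, H.D., Fraticelli, B.M.P.: A modification of Benders' decomposition algorithm for discrete subproblems: An approach for stochastic programs with integer recourse. Journal of Global Optimization **22**, 319–342 (2002)
14. Sherali, H.D., Tuncbilek, C.H.: A global optimization algorithm for polynomial programming problems using a Reformulation-Linearization Technique. Journal of Global Optimization **2**, 101–112 (1992)
15. Sherali, H.D., Zhu, X.: On solving discrete two-stage stochastic programs having mixed-integer first- and second-stage variables. Mathematical Programming **108**, 597–616 (2006)
16. Tuy, H.: Convex Analysis and Global Optimization. Kluwer Academic Publishers, Dordrecht (1998)
17. Zhang, P., Jiang, R.: Generalized dual decomposition. arXiv:2605.14273 (2026)
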